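\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PK}{\mathrm{PK}_{\alpha}(h\cdot f_{\alpha})}

\title{Finite-state stick-breaking for Gibbs-type priors of positive index:\\ sharp bounds on memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
James described the posterior of a Gibbs-type prior with index $0<\alpha<1$ and mixing density $hf_\alpha$ through two components, which are dependent outside the Pitman--Yor case. Iterating his description gives a stick-breaking scheme that carries a real number from each break to the next. We determine when this number can be replaced by a hidden state with finitely many values, $r_j$ of them after the $j$th break. The atoms may be produced in any order, provided that each break removes a positive mass. Such a scheme exists exactly when $h$ is a finite sum of terms $t^{-\theta}q(\log t)$, with each $q$ a trigonometric polynomial of positive infimum. The same condition decides, for every sample, whether a finite-valued latent variable can make the two posterior components independent. It fails for the normalized generalized gamma and Mittag-Leffler classes with positive tilting parameter. Finite mixtures of Pitman--Yor processes need boundedly many states. Every other prior satisfying the condition has an integer $d\ge1$ such that a nondecreasing sequence $(r_j)$ suffices, after enlarging finitely many terms, if and only if $\sum_j r_j^{-2/d}<\infty$. Every $d$ occurs, and the bound is attained in size-biased order.
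\end{abstract}

\noindent\emph{AMS classification.} Primary 60G09, 60G57; secondary 60C05, 62F15.

\noindent\emph{Keywords.} Gibbs-type priors, hidden Markov models, Pitman--Yor process, posterior distributions, stable Poisson--Kingman distributions, stick-breaking.

\section{Introduction}

A discrete random probability measure is easiest to use as a prior when its masses can be generated one at a time by a simple rule. For the Dirichlet process \cite{Ferg,Seth}, and more generally for the Pitman--Yor process \cite{PPY,IJ}, one repeatedly breaks an independent beta fraction off a stick. The law of the next fraction does not depend on the earlier ones. A similar independence appears in the posterior, where the total mass of the unseen species is independent of the way that mass is divided.

Gibbs-type priors \cite{GP,Pit03} keep the product form of the Pitman--Yor partition probabilities while allowing much more freedom; see \cite{Deblasi} for their statistical uses. For index $0<\alpha<1$ they are obtained from the jumps of a stable subordinator by changing the density $f_\alpha$ of the total mass to $hf_\alpha$. James \cite{James23} found two descriptions of the posterior for general $h$. In the first, the unseen species have total mass $\hat R_k$ and relative masses given by a random probability measure $\hat P_{\alpha,k\alpha}$. These are tied together by a factor $h(t/b)$, where $b$ is the value of $\hat R_k$ and $t^{-\alpha}$ is the $\alpha$-diversity of $\hat P_{\alpha,k\alpha}$. The second description has a dependent pair of the same kind. As explained in \cite[Sections 3.5 and 4.2]{James23}, the case of one observation can be iterated. This yields a stick-breaking scheme that has to remember the exact length of the remaining stick.

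Explicit schemes with dependent fractions are known for $\alpha=1/2$, for generalized gamma models and for other stable Poisson--Kingman laws \cite{AP,FLP,James13,FLNT,Cerq}. There are also results showing that very simple dependence is impossible in size-biased order. Pitman \cite{Pit96} proved that independent fractions lead only to the two-parameter family and its degenerate cases. Gnedin, Haulk and Pitman \cite{GHP} needed only the first fraction to be independent of the others. Gil-Leyva, Lijoi, Mena and Pr\"unster \cite{GLMP} reached the same conclusion for fractions that form a Markov chain, under regularity conditions. These results leave two freedoms unused. One may introduce hidden variables, and one may list the atoms in a different order, which does not change the prior.

This paper determines how far the dependence in James's descriptions can be reduced by using both freedoms. We allow any scheme in which each break removes a positive mass and a hidden state with $r_j$ values is passed from the $j$th break to the next. To each $h$ we attach a number $d(h)\in\{0,1,2,\ldots,\infty\}$, which counts rationally independent oscillations of $h$ on the logarithmic scale. There are three cases.
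\begin{itemize}
\item If $d(h)=0$, the prior is a finite mixture of Pitman--Yor processes, and boundedly many states suffice.
\item If $1\le d(h)<\infty$, a nondecreasing sequence $(r_j)$ must satisfy $\sum_j r_j^{-2/d(h)}<\infty$. Every such sequence is attained, apart from finitely many terms, by an explicit scheme in size-biased order.
\item If $d(h)=\infty$, there is no finite-state scheme. Moreover, for no sample is the dependent pair in either posterior description a finite mixture of independent pairs.
\end{itemize}
Thus the number of states needed has growth exponent $d(h)/2$. In particular, $O(\sqrt j)$ states produce no Gibbs-type prior of index $\alpha$ beyond those that boundedly many states produce. The generalized gamma and Mittag-Leffler classes fall in the last case. Every finite value of $d(h)$ occurs arbitrarily close to any Pitman--Yor process of index $\alpha$.

The proof first disposes of the order. We show that when a few atoms have widely separated sizes and dominate the rest, a finite-state scheme almost always picks them first, largest to smallest. This turns the problem into one about factorizing $h(e^{y_0+\cdots+y_j})$ into nonnegative matrices. Several tools used after that point are classical. The correspondence between nonnegative matrix products and hidden Markov models is discussed in \cite{Glasser}. Polyhedral cones were used to study functions of finite Markov chains by Dharmadhikari \cite{Dharm} and Heller \cite{Heller}, and irrational rotations are a known obstruction to finite time-homogeneous realizations \cite{FR,BF}. Here the transitions and the number of states vary with time, so rotations can be realized, and the question is their cost. We bound the cost below by combining a reverse martingale with the sphere-covering count familiar from rate-distortion theory. We bound it above using the Fej\'er--Korovkin kernel \cite{Kor}.

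\subsection{Outline}
Section 2 recalls stable Poisson--Kingman distributions and the two posterior descriptions, and defines finite-state stick-breaking. Section 3 states the lower bound, the matching construction and the consequence for posteriors, and then proves them. Section 4 computes $d(h)$ in examples.

\section{Gibbs priors, their posteriors and stick-breaking}

Throughout, $0<\alpha<1$ is fixed, $H$ is a non-atomic probability measure, and $B_{a,b}$ is a $\mathrm{Beta}(a,b)$ variable. Let $\St$ be the law of a Poisson process $\xi$ on $(0,\infty)$ with intensity
$$\rho(x)=\frac{\alpha}{\Gamma(1-\alpha)}x^{-1-\alpha}.$$
We write $\xi+x$ and $\xi-x$ for $\xi$ with the point $x$ added or removed, and $|\xi|$ for the sum of the points. Under $\St$, the sum $|\xi|$ is a positive stable variable $T_\alpha$, and $\E[T_\alpha^\lambda]<\infty$ exactly when $\lambda<\alpha$. Its density $f_\alpha$ is continuous and positive on $(0,\infty)$. It tends to $0$ at the origin and is unimodal \cite{Yam}, so it is nondecreasing on some interval $(0,s_\alpha]$.

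Let $h\ge0$ be measurable with $\E[h(T_\alpha)]=1$. Then $h$ is locally integrable on $(0,\infty)$. If $\xi$ has law $h(|\xi|)\St(d\xi)$, the ranked points $(P_l)$ of $\xi/|\xi|$ have the law $\PK$ of \cite{Pit03}. Attaching independent locations with law $H$ gives the Gibbs-type prior. By the law of large numbers for the Poisson process,
\begin{equation}\label{lln}
\lim_{\epsilon\to0}\Gamma(1-\alpha)\,\epsilon^\alpha\,\#\{x\in\xi:x\ge\epsilon\}=1\quad\text{a.s.}
\end{equation}
Hence $T=|\xi|$, and with it $\xi$, is a measurable function of $\xi/|\xi|$. The same holds after finitely many points are removed from $\xi$, since this does not affect \eqref{lln}.

The choice $h(t)\propto t^{-\theta}$, $\theta>-\alpha$, gives the law $\mathrm{PD}(\alpha,\theta)$ and the Pitman--Yor process $\mathrm{PY}(\alpha,\theta,H)$. In this case $T$ is written $T_{\alpha,\theta}$.

\subsection{The two posterior descriptions}
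Suppose that a sample of size $n$ has $k$ distinct values $\tilde X_1,\ldots,\tilde X_k$. By \cite[Theorems 3.1 and 3.2]{James23}, the posterior is the law of each of
$$
\hat R_k\hat P_{\alpha,k\alpha}+(1-\hat R_k)\sum_{i=1}^kD_i\delta_{\tilde X_i}
\qquad\text{and}\qquad
\hat P_{\alpha,n}\circ\Big(\hat\beta_kH+(1-\hat\beta_k)\sum_{i=1}^kD'_i\delta_{\tilde X_i}\Big).
$$
Here $(D_i)$ and $(D_i')$ are Dirichlet vectors independent of the other ingredients. Write $b$ for the first member of a pair, $T$ for the total mass recovered from the second member, and $\mathbb U$ for the uniform law on $[0,1]$. The two remaining pairs have laws
\begin{align}
\mathrm{Law}(\hat R_k,\hat P_{\alpha,k\alpha})&\propto h(T/b)\cdot\mathrm{Beta}(k\alpha,n-k\alpha)\otimes\mathrm{PY}(\alpha,k\alpha,H),\label{pair1}\\
\mathrm{Law}(\hat\beta_k,\hat P_{\alpha,n})&\propto h(T/b^{1/\alpha})\cdot\mathrm{Beta}(k,n/\alpha-k)\otimes\mathrm{PY}(\alpha,n,\mathbb U).\label{pair2}
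\end{align}

\subsection{Stick-breaking with finitely many states}

\begin{defn}\label{def:mem}
A \emph{stick-breaking} of $\PK$ is a sequence $(W_j)_{j\ge1}$ of variables in $(0,1)$ such that the masses
$$\tilde P_j=(1-W_j)W_1\cdots W_{j-1},\qquad j\ge1,$$
have law $\PK$ after ranking. Let $r_1,r_2,\ldots$ be positive integers. The stick-breaking has \emph{memory} $(r_j)$ if there are variables $Z_j$ taking at most $r_j$ values, with $Z_0$ constant, such that the conditional law of $(W_j,Z_j)$ given $(W_l,Z_l)_{l<j}$ depends only on $j$ and $Z_{j-1}$.
\end{defn}

No regularity is required of $h$ or of the transition laws, and the order of the masses is unrestricted. Under $\mathrm{PD}(\alpha,\theta)$, size-biased order gives independent $W_j\sim\mathrm{Beta}(\theta+j\alpha,1-\alpha)$. Moreover, $T_j=TW_1\cdots W_j$ is then independent of $(W_1,\ldots,W_j)$ and distributed as $T_{\alpha,\theta+j\alpha}$. See \cite{PPY}.

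\begin{rem}
Nothing is lost by assuming that $T$ has a density. For any mixing law, the mean measure of the masses is absolutely continuous \cite{Pit03}, so $W_1$ has a density. By \eqref{lln}, $TW_1$ is a function of $(W_2,W_3,\ldots)$. In a finite-state scheme it is therefore independent of $W_1$ given $Z_1$, which forces $T$ to have a density.
\end{rem}

\begin{rem}
Definition~\ref{def:mem} excludes empty breaks, that is $W_j=1$. With empty breaks the time index can itself store information. For example, making the first Pitman--Yor break empty with positive probability produces a mixture of $\mathrm{PD}(\alpha,\theta)$ and $\mathrm{PD}(\alpha,\theta+\alpha)$. We make no claim about such schemes.
\end{rem}

\section{The memory of Gibbs-type priors}

A \emph{trigonometric polynomial} on $\R$ is a real-valued finite sum $q(y)=\sum_\omega\hat q(\omega)e^{\ii\omega y}$. Its \emph{frequencies} are the real numbers $\omega$ with $\hat q(\omega)\neq0$. Its \emph{rank} is the dimension of their span over $\mathbb Q$. So rank $0$ means constant, and rank at most $1$ means periodic.

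\begin{defn}
Let $d(h)$ be the least integer $d\ge0$ such that, for almost every $t>0$,
\begin{equation}\label{form}
h(t)=\sum_{i=1}^m t^{-\theta_i}q_i(\log t),
\end{equation}
where $m$ is finite, the $\theta_i$ are real and not necessarily distinct, and each $q_i$ is a trigonometric polynomial with $\inf q_i>0$ and rank at most $d$. Put $d(h)=\infty$ if there is no such $d$.
\end{defn}

Since $\E[h(T_\alpha)]<\infty$, each $\theta_i$ in \eqref{form} exceeds $-\alpha$. Thus $d(h)=0$ means that $\PK$ is a finite mixture of laws $\mathrm{PD}(\alpha,\theta_i)$.

\subsection{A lower bound in every order}

\begin{thm}\label{thm:lower}
Suppose that $\PK$ has a stick-breaking with memory $(r_j)$.
\begin{enumerate}
\item Then $d(h)<\infty$.
\item If $d(h)\ge1$ and $(r_j)$ is nondecreasing, then
\begin{equation}\label{series}
\sum_{j=1}^\infty r_j^{-2/d(h)}<\infty.
\end{equation}
In particular, $r_j/j^{d(h)/2}\to\infty$.
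\item If $d(h)=0$ and the mixture has $m$ distinct components, then $r_j\ge m$ for every $j$.
\end{enumerate}
\end{thm}

For a sequence that is not monotone, statement 2 applies to its running maximum.

\subsection{A matching construction in size-biased order}

\begin{thm}\label{thm:upper}
Let $(W_j)$ be the stick-breaking of $\PK$ in size-biased order.
\begin{enumerate}
\item If $1\le d(h)<\infty$ and $(r_j)$ satisfies \eqref{series}, then $(W_j)$ has memory $(\max\{r_j,C\})$ for some integer $C$. This differs from $(r_j)$ in only finitely many terms.
\item If $d(h)=0$ and the mixture has $m$ distinct components, then $(W_j)$ has memory $(m,m,\ldots)$.
\end{enumerate}
\end{thm}

So for $1\le d(h)<\infty$, memory $O(j^\kappa)$ is possible if and only if $\kappa>d(h)/2$.

\subsection{Dependence in the posterior}

\begin{thm}\label{thm:post}
Fix any $n\ge k\ge1$. The following are equivalent.
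\begin{enumerate}
\item $d(h)<\infty$.
\item The law of $(\hat R_k,\hat P_{\alpha,k\alpha})$ is a finite mixture of product laws.
\item The law of $(\hat\beta_k,\hat P_{\alpha,n})$ is a finite mixture of product laws.
\end{enumerate}
Moreover, for every $h$, the conditional laws of $\hat P_{\alpha,k\alpha}$ given $\hat R_k$, and of $\hat P_{\alpha,n}$ given $\hat\beta_k$, almost surely have the same value of $d$ as the prior.
\end{thm}

\subsection{Four lemmas}

Put $\phi(y)=h(e^y)$. In this subsection $\br=(r_1,r_2,\ldots)$ is a sequence of positive integers of length $J\in\{0,1,\ldots,\infty\}$, and $r_0=1$. For finite $j\le J$, an \emph{$\br$-product} is a function
$$(y_0,\ldots,y_j)\mapsto A_0(y_0)A_1(y_1)\cdots A_j(y_j),$$
where the $A_l$ are measurable matrix functions with nonnegative entries. The size of $A_l$ is $r_l\times r_{l+1}$ for $l<j$, and $r_j\times1$ for $l=j$.

Let $F$ be a finite set. A probability function on $F^{j+1}$ is an $\br$-product if and only if it is the law of $(Y_0,\ldots,Y_j)$ in a list
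\begin{equation}\label{list}
Y_0,Z_1,Y_1,Z_2,\ldots,Z_j,Y_j,\qquad Z_l\in\{1,\ldots,r_l\},
\end{equation}
in which the variables on the two sides of each $Z_l$ are independent given $Z_l$. In one direction, expand the matrix product and use its terms as joint probabilities. In the other, take $A_l(y)_{zz'}=\PP(Y_l=y,Z_{l+1}=z'\mid Z_l=z)$, with $Z_0$ and $Z_{j+1}$ constant. Independence given a finite-valued variable is preserved by weak limits. By compactness, \emph{the $\br$-products on $F^{j+1}$ form a closed set}.

Let $\cF(\br)$ be the set of continuous $g:\R\to[0,\infty)$ such that $g(y_0+\cdots+y_j)$ is an $\br$-product on $F^{j+1}$, for all finite $j\le J$ and all finite $F\subset\R$. This set is stable under the translations $\tau_xg=g(x+\cdot)$, under multiplication by $ce^{\lambda y}$ with $c\ge0$ and $\lambda\in\R$, and under pointwise convergence to a continuous limit. An \emph{exponential polynomial} is a finite linear combination of functions $y^pe^{\zeta y}$, with $p\in\{0,1,\ldots\}$ and $\zeta\in\mathbb C$.

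\begin{lem}\label{lem:approx}
Let $J\ge1$. Suppose that, for each finite $j\le J$ and each $M>0$, the function $\phi(y_0+\cdots+y_j)$ is a limit of $\br$-products in $L^1([-M,M]^{j+1})$. Then $\phi$ agrees almost everywhere with an exponential polynomial in $\cF(\br)$.
\end{lem}

\begin{proof}
By truncation and monotone convergence, we may take the approximating matrices to be bounded. Let $\chi_\epsilon$ be a smooth probability density supported in $[-\epsilon,\epsilon]$. Convolve with $\chi_\epsilon$ in each variable, and take $M$ large in terms of $F$. Closedness shows that $(\phi*\chi_\epsilon^{*(j+1)})(y_0+\cdots+y_j)$ is an $\br$-product on $F^{j+1}$.

For $j=1$, this shows that the translates of $\phi_\epsilon=\phi*\chi_\epsilon*\chi_\epsilon$ span a space of dimension at most $r_1$. That space contains the derivatives of $\phi_\epsilon$. Hence $\sum_{p=0}^{r_1}c_p\phi_\epsilon^{(p)}=0$ for a unit vector $(c_p)$ depending on $\epsilon$. Let $\epsilon\to0$ along a sequence on which these vectors converge. Then $\phi$ solves a nontrivial linear differential equation with constant coefficients, in the sense of distributions. So it agrees almost everywhere with an exponential polynomial. This version is continuous, and letting $\epsilon\to0$ in the first paragraph puts it in $\cF(\br)$.
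\end{proof}

The next lemma removes the order of the atoms from the problem.

\begin{lem}\label{lem:order}
If $\PK$ has a stick-breaking with memory $\br$, then $\phi$ agrees almost everywhere with an exponential polynomial in $\cF(\br)$.
\end{lem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:approx}. States of probability zero are discarded; they can be restored at the end as zero rows and columns.

\emph{Step 1: a recursion for densities.} Recover $T$ from the masses by \eqref{lln}, and set $\xi_j=\{T\tilde P_l:l>j\}$. Then $\xi_0$ has law $h(|\xi|)\St(d\xi)$. By \eqref{lln}, $\xi_j$ is a function of $\xi_j/|\xi_j|$, and hence of $(W_{j+1},W_{j+2},\ldots)$. So, given $Z_{j-1}=z$, the pair $(W_j,\xi_j)$ has law $\sum_{z'}\mu_{j,zz'}\otimes\Pi_{j,z'}$, where
$$\mu_{j,zz'}(dw)=\PP(W_j\in dw,\,Z_j=z'\mid Z_{j-1}=z),\qquad \Pi_{j,z'}=\mathrm{Law}(\xi_j\mid Z_j=z').$$
For $0<w<1$, let $\eta^w$ be the configuration $\eta$ with the point $|\eta|(1-w)/w$ added. Thus $|\eta^w|=|\eta|/w$ and $\xi_{j-1}=\xi_j^{W_j}$. Put
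$$\St_j(d\eta)=|\eta|^{-j\alpha}\St(d\eta),\qquad \sigma_j(dw)=\rho(1-w)w^{j\alpha-1}dw.$$
The Mecke formula \cite[Theorem 4.1]{LP} states that $\int\sum_{x\in\xi}G(x,\xi-x)\St(d\xi)=\iint G(x,\eta)\rho(x)dx\,\St(d\eta)$ for $G\ge0$. The substitution $x=|\eta|(1-w)/w$ gives
\begin{equation}\label{mecke}
\int\sum_{x\in\xi}G\Big(1-\frac{x}{|\xi|},\,\xi-x\Big)\St_{j-1}(d\xi)=\iint G(w,\eta)\,\sigma_j(dw)\,\St_j(d\eta).
\end{equation}
In particular, if $\mathcal N$ is $\St$-null, then $\eta^w\notin\mathcal N$ for almost all $(w,\eta)$. Also, for almost all $\xi$, none of the configurations $\xi-x$ lies in $\mathcal N$.

Suppose that $\Pi_{j-1,z}=g_{j-1,z}\St_{j-1}$ for every $z$. This holds for $j=1$, with $g_0(\xi)=h(|\xi|)$. The point removed at break $j$ belongs to $\xi_{j-1}$, so \eqref{mecke} gives
$$\E[G(W_j,\xi_j)\mid Z_{j-1}=z]\le\iint G(w,\eta)\,g_{j-1,z}(\eta^w)\,\sigma_j(dw)\,\St_j(d\eta).$$
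Every $z'$ has $\mu_{j,zz'}\ne0$ for some $z$. Hence there are densities with $\mu_{j,zz'}=a_{j,zz'}\sigma_j$ and $\Pi_{j,z'}=g_{j,z'}\St_j$, and the induction continues. Regard $a_j$ as a matrix and $g_j$ as a column vector. The last display says that
\begin{equation}\label{dom}
a_j(w)g_j(\eta)\le g_{j-1}(\eta^w)\quad\text{a.e.}
\end{equation}
Computing the law of $\xi_{j-1}=\xi_j^{W_j}$ by \eqref{mecke} gives the identity
\begin{equation}\label{rec}
g_{j-1}(\xi)=\sum_{x\in\xi}a_j\Big(1-\frac{x}{|\xi|}\Big)g_j(\xi-x)\quad\St\text{-a.s.}
\end{equation}

\emph{Step 2: local boundedness.} We claim that for $j\ge1$ the entries of $g_j(\eta)$ are at most $b_j(|\eta|)$, with $b_j$ locally bounded on $(0,\infty)$. Start from $b_0=h$. Choose $w_*>0$ so that every column of $\int_{w_*}^1a_j(w)dw$ is nonzero. Integrating \eqref{dom} over $[w_*,1]$ shows that we may take
$$b_j(s)=C_j\int_{w_*}^1b_{j-1}(s/w)\,dw$$
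for a constant $C_j$. This is locally bounded because $b_{j-1}$ is locally integrable. After changing $g_j$ on a null set, the bound holds everywhere and \eqref{rec} remains valid.

\emph{Step 3: atoms of widely separated sizes.} Fix $j\ge1$ and $M$, and take constants $L_1,\ldots,L_j\ge M+1$. Let $y_0,\ldots,y_j$ be independent and uniform on $[-M,M]$. Put
$$w_l=e^{-y_{l-1}-L_l}<\tfrac12\quad(1\le l\le j),\qquad t_l=e^{y_l+\cdots+y_j-L_1-\cdots-L_l}\quad(0\le l\le j).$$
Given these variables, draw $\eta_j$ from $\St$ conditioned on $|\eta|=t_j$. Then set $\eta_{l-1}=\eta_l^{w_l}$ for $l=j,\ldots,1$. We have $|\eta_l|=t_l$, and $w_l$ is independent of $\eta_l$. By downward induction, the law of each $\eta_l$ is absolutely continuous with respect to $\St$. So \eqref{rec} applies to $\eta_{l-1}$. Separating the term of its largest point gives
$$g_{l-1}(\eta_{l-1})=a_l(w_l)g_l(\eta_l)+e_l,\qquad e_l=\sum_{x\in\eta_l}a_l\Big(1-\frac{x}{t_{l-1}}\Big)g_l(\eta_{l-1}-x)\ge0.$$
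Therefore
\begin{equation}\label{tele}
\phi(y_0+\cdots+y_j)=a_1(w_1)\cdots a_j(w_j)g_j(\eta_j)+\sum_{l=1}^ja_1(w_1)\cdots a_{l-1}(w_{l-1})e_l.
\end{equation}
The conditional expectation of the first term given $(y_0,\ldots,y_j)$ is an $\br$-product. We show that the mean of the $l$th summand tends to $0$ as $L_l\to\infty$, for fixed $L_1,\ldots,L_{l-1}$ and uniformly in $L_{l+1},\ldots,L_j$. Choosing $L_1,L_2,\ldots,L_j$ in that order then completes the proof.

The factor $a_1(w_1)\cdots a_{l-1}(w_{l-1})$ is independent of $e_l$. Its mean is finite, since each $a_p$ is locally integrable on $(0,1)$, and depends only on $L_1,\ldots,L_{l-1}$. The variable $t_{l-1}$ lies in a compact subset of $(0,\infty)$ that also depends only on these constants. For $x\in\eta_l$ we have $t_{l-1}/2\le|\eta_{l-1}-x|\le t_{l-1}$. By Step 2, the entries of $e_l$ are therefore at most a constant times
$$\sum_{x\in\eta_l}u(x/t_{l-1}),\qquad\text{where }u(v)=\sum_{z,z'}a_{l,zz'}(1-v).$$
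The measures $\mu_{l,zz'}$ are finite, so $\int_0^{1/2}u(v)\rho(v)dv<\infty$. Also, every ratio $x/t_{l-1}$ in the sum is at most $\delta=e^{M-L_l}$.

There are two kinds of points in $\eta_l$. By the Mecke formula, the points of $\eta_j$ have conditional mean measure $\rho(x)f_\alpha(t_j-x)f_\alpha(t_j)^{-1}dx$ on $(0,t_j)$. For large $L_l$ we have $t_j\le s_\alpha$, and this measure is at most $\rho(x)dx$. These points contribute at most $\E[t_{l-1}^{-\alpha}]\int_0^\delta u\rho$ to the mean.

The other points are $t_{p-1}-t_p$ for $l<p\le j$. For each of them, $x/t_{l-1}$ is $w_l$ times a variable independent of $w_l$. Its density at $v$ is thus at most $1/(2Mv)$. These points contribute at most $j(2M)^{-1}\int_0^\delta u(v)v^{-1}dv$. Both bounds tend to $0$ with $\delta$.
\end{proof}

Call a nonzero trigonometric polynomial $q$ \emph{interior for $\br$} if $\cF(\br)$ contains every trigonometric polynomial whose frequencies are among those of $q$ and whose coefficients are close enough to those of $q$. Such a $q$ is nonnegative and nonzero, so $\hat q(0)>0$. Hence $q-\epsilon\in\cF(\br)$ for small $\epsilon>0$, and $\inf q>0$.

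\begin{lem}\label{lem:layers}
Let $J\ge1$ and $\br'=(r_2,r_3,\ldots)$. If $\phi\in\cF(\br)$ is a nonzero exponential polynomial, then
$$\phi(y)=\sum_\lambda e^{\lambda y}q_\lambda(y),$$
a finite sum over distinct real $\lambda$, where each $q_\lambda$ is a trigonometric polynomial with a translate that is interior for $\br'$. In particular, $\inf q_\lambda>0$.
\end{lem}

\begin{proof}
Let $\mathcal Q$ be the algebra of functions $u(y)=\sum_{p=0}^Ny^pu_p(y)$, where the $u_p$ are trigonometric polynomials. For any finite set of frequencies, Dirichlet's approximation theorem gives a sequence $s\to\infty$ along which $e^{\ii\omega s}\to1$ for all of them. We call this a \emph{return sequence}. Evaluating $u$ at $y\pm s$ along a return sequence proves two facts when $u_N\ne0$.
\begin{enumerate}
\item[(a)] $\limsup_{y\to\infty}|u(y)|>0$.
\item[(b)] If $\liminf_{y\to\infty}u(y)\ge0$, then $u_N\ge0$, and so $\hat u_N(0)>0$. Likewise, if $\liminf_{y\to-\infty}u(y)\ge0$, then $(-1)^N\hat u_N(0)>0$.
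\end{enumerate}
Let $E$ be the real span of the translates of $\phi$. It is finite-dimensional. Grouping the generalized eigenspaces of $d/dy$ by the real part of the eigenvalue gives $E=\bigoplus_\lambda E_\lambda$, with $0\neq E_\lambda\subset e^{\lambda y}\mathcal Q$. Write $\phi=\sum_\lambda\phi_\lambda$ accordingly. The translates of $\phi_\lambda$ span $E_\lambda$.

\emph{Step 1: there is a polyhedral cone $\mathcal C\subset E\cap\cF(\br')$ containing every $\tau_x\phi$.} Take finite sets $F_p$ increasing to $\mathbb Q$, with $0\in F_1$ and with $F_1$ so large that $\|g\|=\sum_{y\in F_1}|g(y)|$ is a norm on $E$. With $j=\min\{p,J\}$, write
$$\phi(y_0+\cdots+y_j)=A_0(y_0)\cdots A_j(y_j)\quad\text{on }F_p^{j+1}.$$
Let $\mathcal C_p$ consist of those $g\in E$ for which some row vector $v\ge0$ satisfies
$$g(y_1+\cdots+y_j)=vA_1(y_1)\cdots A_j(y_j)\quad\text{on }F_p^j.$$
Here $v$ determines $g$ linearly. The admissible $v$ form the intersection of a linear subspace with $[0,\infty)^{r_1}$. This cone has at most $2^{r_1}$ extreme rays, since each is determined by its support. So $\mathcal C_p$ is generated by $2^{r_1}$ unit vectors, with repetitions allowed.

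Taking $v=A_0(x)$ shows that $\tau_x\phi\in\mathcal C_p$ for $x\in F_p$. Members of $\mathcal C_p$ are nonnegative on $F_1$, so the norm is additive on $\mathcal C_p$. The coefficients of $\tau_x\phi$ in terms of the generators are thus at most $\|\tau_x\phi\|$. Pass to a subsequence along which the generators converge, and let $\mathcal C$ be the cone generated by their limits. It contains $\tau_x\phi$ for rational $x$, and hence for all $x$.

Each $g\in\mathcal C$ is a limit of functions $g_p\in\mathcal C_p$. Fix a finite $F\subset\mathbb Q$ and a finite $l$ with $1\le l\le J$. For large $p$, the function $g_p(y_1+\cdots+y_l)$ is an $\br'$-product on $F^l$, as one sees by setting the remaining variables to $0$. Closedness gives the same for $g$. Closedness and the continuity of $g$ then extend this to real $F$. So $g\in\cF(\br')$.

\emph{Step 2: isolating one exponent.} Write $\mathcal C=\{g\in E:\ell(g)\ge0\text{ for all }\ell\in\mathcal L\}$, where $\mathcal L$ is a finite set of nonzero linear functionals. Let $\mathcal L_\lambda$ consist of those $\ell$ for which $\lambda$ is the largest exponent with $\ell|_{E_\lambda}\ne0$. For $\ell\in\mathcal L_\lambda$, the function
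$$u_\ell(x)=e^{-\lambda x}\ell(\tau_x\phi_\lambda)$$
is a nonzero element of $\mathcal Q$. Since $\ell(\tau_x\phi)\ge0$, the negative part of $u_\ell$ decays exponentially as $x\to\infty$.

The product of all the $u_\ell$ is a nonzero element of $\mathcal Q$, by analyticity. By (a), it stays away from $0$ along some sequence $x\to\infty$. Each factor grows at most polynomially, so along this sequence each $|u_\ell(x)|$ exceeds a fixed negative power of $x$. Consequently there is an $x_0$ with
\begin{equation}\label{x0}
u_\ell(x_0)>0\quad\text{for all }\ell\in\mathcal L.
\end{equation}

Put $\mathcal D_\lambda=\{g\in E_\lambda:\ell(g)\ge0\text{ for all }\ell\in\mathcal L_\lambda\}$. By \eqref{x0}, $\mathcal D_\lambda$ contains a neighbourhood of $\tau_{x_0}\phi_\lambda$ in $E_\lambda$. If $g\in\mathcal D_\lambda$, then for suitable constants $c_\mu$,
$$g^+=g+\sum_{\mu>\lambda}c_\mu\tau_{x_0}\phi_\mu\in\mathcal C.$$
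Indeed, the functionals in $\mathcal L_\mu$ vanish on $g^+$ when $\mu<\lambda$, and are nonnegative on it when $\mu=\lambda$. For $\mu>\lambda$, use \eqref{x0} to choose the $c_\mu$ large enough, in increasing order of $\mu$.

Now $e^{-\lambda y}g^+(y)$ belongs to $\cF(\br')$, and it differs from $e^{-\lambda y}g(y)$ by a term that vanishes as $y\to-\infty$. This has two consequences for $g\in\mathcal D_\lambda$.
\begin{enumerate}
\item[(c)] $\liminf_{y\to-\infty}e^{-\lambda y}g(y)\ge0$.
\item[(d)] If $e^{-\lambda y}g(y)$ is a trigonometric polynomial, then it belongs to $\cF(\br')$.
\end{enumerate}
For (d), translate $e^{-\lambda y}g^+(y)$ by $-s$ along a return sequence.

\emph{Step 3: there are no powers of $y$.} Write $e^{-\lambda y}\phi_\lambda(y)=\sum_{p=0}^Ny^pv_p(y)$, with trigonometric polynomials $v_p$ and $v_N\neq0$. Let $\bar v(y)=\sum_p\hat v_p(0)y^p$. By (c) for $\tau_{x_0}\phi_\lambda$, and by (b), we have $\hat v_N(0)\ne0$. The function $e^{\lambda y}\bar v(y)$ is the component of $\phi$ for the real eigenvalue $\lambda$. So the functions $G_p(y)=e^{\lambda y}\bar v^{(p)}(y)$ lie in $E_\lambda$.

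For $\ell\in\mathcal L_\lambda$, Taylor's formula shows that the part of $u_\ell(x)$ with frequency zero is $\sum_{p=0}^N\ell(G_p)x^p/p!$. By (b), this polynomial has a positive leading coefficient. Suppose that $N\ge1$. Then $\ell(G_N)\ge0$, and $\ell(G_{N-1})\ge0$ whenever $\ell(G_N)=0$. So $G_N$ and $G_N+\delta G_{N-1}$ both lie in $\mathcal D_\lambda$ for small $\delta>0$. Applying (c) to $G_N$ gives $\hat v_N(0)>0$. But then $e^{-\lambda y}(G_N+\delta G_{N-1})(y)$ is affine with positive slope, which contradicts (c). Hence $N=0$.

Thus $\phi_\lambda=e^{\lambda y}q_\lambda$ for a trigonometric polynomial $q_\lambda$. The space $e^{-\lambda y}E_\lambda$ consists of all trigonometric polynomials whose frequencies are among those of $q_\lambda$. Since $\mathcal D_\lambda$ contains a neighbourhood of $\tau_{x_0}\phi_\lambda$, (d) shows that $\tau_{x_0}q_\lambda$ is interior for $\br'$.
\end{proof}

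The last lemma and the construction both take place on a torus $\Tor^D=(\R/2\pi\Z)^D$, equipped with its Haar probability measure. If $q$ has rank $D$, its frequencies generate a free abelian group with a basis $\gamma=(\gamma_1,\ldots,\gamma_D)$. Then $q(y)=Q(\gamma y)$ for a trigonometric polynomial $Q$ on $\Tor^D$. The line $\{\gamma y\}$ is dense in $\Tor^D$, so $\min Q=\inf q$.

For $N\ge2$ and $p=\lfloor N/2\rfloor$, the Fej\'er--Korovkin kernel is the probability density on $\Tor$ proportional to
$$\Big|\sum_{l=0}^p\sin\Big(\frac{\pi(l+1)}{p+2}\Big)e^{\ii lu}\Big|^2.$$
It is even, has degree $p$, and has first Fourier coefficient $\cos(\pi/(p+2))$. Let $\cK_N$ be the product of $D$ copies. The inequality $1-\cos lu\le l^2(1-\cos u)$ gives
\begin{equation}\label{kor}
|1-\hat\cK_N(\nu)|\le2\pi^2|\nu|^2/N^2,\qquad\nu\in\Z^D.
\end{equation}

\begin{lem}\label{lem:rot}
Let $d\ge1$, and let $\br$ be infinite and nondecreasing with $\sum_jr_j^{-2/d}=\infty$. If $q$ is interior for $\br$, then $q$ is a finite sum of trigonometric polynomials, each with positive infimum and rank at most $d-1$.
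\end{lem}

\begin{proof}
We may assume that $\hat q(0)=1$ and that $q$ has rank $D\ge d$. Write $q(y)=Q(\gamma y)$. Define $Q'$, with the same frequencies as $Q$, by
\begin{equation}\label{slack}
Q=\epsilon+(1-\epsilon)\,\cK_N*Q'.
\end{equation}
Fix $N$ so large and $\epsilon>0$ so small that $q'(y)=Q'(\gamma y)$ belongs to $\cF(\br)$. Then $Q'$ is a probability density on $\Tor^D$.

\emph{Step 1: an infinite chain on the torus.} Choose $\beta>0$ with $\beta\,\nu\cdot\gamma\notin2\pi\Z$ for all nonzero $\nu\in\Z^D$, and let $F_p=\{\beta,2\beta,\ldots,p\beta\}$. If $y$ is uniform on $F_p$, then $\gamma y$ converges in law to Haar measure as $p\to\infty$. Give $(Y_0,\ldots,Y_p)$ the law on $F_p^{p+1}$ proportional to $q'(y_0+\cdots+y_p)$, and adjoin states $Z_l$ as in \eqref{list}. Put $U_l=\gamma Y_l$ and $V=U_0+\cdots+U_p$ in $\Tor^D$.

Under the uniform law on $F_p^{p+1}$, the vector $(U_0,\ldots,U_l,V)$ converges to Haar measure on $(\Tor^D)^{l+2}$ for each fixed $l$. Our law has density proportional to $Q'(V)$ with respect to the uniform law. By compactness we may pass to a subsequential weak limit $(V,U_0,Z_1,U_1,Z_2,\ldots)$. In the limit, the $U_l$ are independent Haar variables and $V$ has density $Q'$. Put
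$$S_l=U_0+\cdots+U_{l-1},\qquad \mathcal G_l=\sigma(Z_l,\ V-S_l,\ U_l,Z_{l+1},U_{l+1},\ldots).$$
The conditional independence in \eqref{list} passes to the limit, so $S_l$ is independent of $\mathcal G_l$ given $Z_l$.

\emph{Step 2: a reverse martingale.} The $\sigma$-fields $\mathcal G_l$ decrease. Let $\mu$ be the conditional law of $V$ given $\bigcap_l\mathcal G_l$, and put $\hat\mu(\nu)=\int e^{\ii\nu\cdot u}\mu(du)$. With $m_l(\nu)=\E[e^{\ii\nu\cdot S_l}\mid Z_l]$, we have
$$\E[e^{\ii\nu\cdot V}\mid\mathcal G_l]=m_l(\nu)\,e^{\ii\nu\cdot(V-S_l)}.$$
This is a bounded reverse martingale. It converges to $\hat\mu(\nu)$ and has orthogonal increments. Hence, almost surely,
\begin{equation}\label{qv}
|m_l(\nu)|\to|\hat\mu(\nu)|\qquad\text{and}\qquad\sum_l\big|m_l(\nu)e^{\ii\nu\cdot U_l}-m_{l+1}(\nu)\big|^2<\infty.
\end{equation}
Fix linearly independent $\nu_1,\ldots,\nu_d\in\Z^D$. The vectors $X_l=(\nu_a\cdot U_l)_{a\le d}$ are independent Haar variables on $\Tor^d$. Let $\zeta_l\in\Tor^d$ be the vector of arguments of the $m_l(\nu_a)$, with $\arg0=0$. It takes at most $r_l$ values. Let $\Delta_l$ be the Euclidean distance in $\Tor^d$ from $X_l$ to $\zeta_{l+1}-\zeta_l$. By \eqref{qv},
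\begin{equation}\label{finite}
\sum_l\Delta_l^2<\infty\quad\text{a.s. on the event }\{\hat\mu(\nu_1)\cdots\hat\mu(\nu_d)\ne0\}.
\end{equation}

\emph{Step 3: the sum in \eqref{finite} diverges.} The states may be correlated with later $U_l$, so we count over whole blocks. Let $L$ be a power of $2$, and put $r=r_{2L}$. The vector $(\zeta_{l+1}-\zeta_l)_{L\le l<2L}$ takes at most $r^{L+1}$ values. A Euclidean ball of radius $R$ in dimension $p$ has volume at most $(2\pi eR^2/p)^{p/2}$. So a ball of radius $\delta\sqrt L$ in $\Tor^{dL}$ has Haar measure at most $\delta^{dL}$. Taking $\delta=(2r)^{-1/d}$ gives
\begin{equation}\label{cover}
\PP\Big(\sum_{L\le l<2L}\Delta_l^2\le L\,(2r_{2L})^{-2/d}\Big)\le r^{L+1}(2r)^{-L}=r_{2L}\,2^{-L}.
\end{equation}
By Cauchy condensation, $\sum_LL\,r_{2L}^{-2/d}=\infty$, where the sum is over powers of $2$. The terms with $r_{2L}>L^d$ are at most $1/L$. So the sum still diverges when restricted to those $L$ with $r_{2L}\le L^d$. Over these $L$ the bounds in \eqref{cover} are summable. The Borel--Cantelli lemma gives $\sum_l\Delta_l^2=\infty$ almost surely.

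\emph{Step 4: the decomposition.} The event in \eqref{finite} is therefore null. There are countably many choices of $\nu_1,\ldots,\nu_d$. So, almost surely, $\{\nu:\hat\mu(\nu)\ne0\}$ spans a space of dimension at most $d-1$. Let $\Lambda$ be the intersection of this set with $[-N,N]^D$. The mean of $\mu$ has density $Q'$, and hence
$$\cK_N*Q'=\sum_{\Lambda_0}\E\big[(\cK_N*\mu)\,\mathbf 1_{\{\Lambda=\Lambda_0\}}\big].$$
This is a finite sum of nonnegative trigonometric polynomials. The frequencies of each span a space of dimension at most $d-1$. Insert the sum in \eqref{slack}, share the constant $\epsilon$ equally among its terms, and restrict to the line $\{\gamma y\}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:post}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:order} and~\ref{lem:layers}, $h(t)=\sum_\lambda t^\lambda q_\lambda(\log t)$ almost everywhere, with $\inf q_\lambda>0$. This proves statement 1.

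For statement 2, put $d=d(h)\ge1$ and suppose that $\sum_jr_j^{-2/d}=\infty$. The series also diverges for $\br'$. Each $q_\lambda$ has a translate that is interior for $\br'$. Apply Lemma~\ref{lem:rot} to that translate and translate back. This writes $h$ in the form \eqref{form} with all ranks at most $d-1$, a contradiction. The last assertion of statement 2 holds because a nonincreasing summable sequence is $o(1/j)$.

For statement 3, use $\phi\in\cF(\br)$ and set all variables other than $y_{j-1}$ and $y_j$ to $0$. Every matrix $(\phi(x+y))_{x,y\in F}$ then has rank at most $r_j$. For a positive combination of $m$ distinct real exponentials and $F=\{0,\ldots,m-1\}$, this matrix has rank $m$, by the Vandermonde determinant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take a representation \eqref{form} with ranks at most $d=d(h)$. It expresses $\PK$ as a mixture of $m$ laws. The state can choose a component at the first break and keep it thereafter, which multiplies the number of states by $m$. This proves statement 2.

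For statement 1, put $N_j=\lfloor(\max\{r_j,C\}/m)^{1/d}\rfloor$. By \eqref{series} and dominated convergence, $\sum_jN_j^{-2}\to0$ as $C\to\infty$. It suffices to realize each component with at most $N_j^d$ states when $C$ is large. Components of rank $0$ need one state. So let $h(t)\propto t^{-\theta}Q(\gamma\log t)$, where $Q>0$ on $\Tor^D$ and $1\le D\le d$.

Define trigonometric polynomials with the same frequencies as $Q$ by
$$Q_0=Q,\qquad \hat Q_j(\nu)=\hat Q(\nu)\Big/\prod_{l=1}^j\hat\cK_{N_l}(\nu).$$
By \eqref{kor}, $Q_j\to Q$ as $C\to\infty$, uniformly on $\Tor^D$ and uniformly in $j$. Fix $C$ so large that every $Q_j$ is positive, and every $N_j$ exceeds twice the degree of $Q$ in each coordinate.

Let $\Gamma_j\subset\Tor^D$ be the grid of the $N_j^D$ points whose coordinates are multiples of $2\pi/N_j$. Averaging over $\Gamma_j$ gives the exact integral of any trigonometric polynomial of degree less than $N_j$ in each coordinate. Since $Q_{j-1}=\cK_{N_j}*Q_j$, it follows that
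\begin{equation}\label{quad}
Q_{j-1}(u+v)=N_j^{-D}\sum_{z'\in\Gamma_j}\cK_{N_j}(u-z')\,Q_j(z'+v),\qquad u,v\in\Tor^D.
\end{equation}
Put $\psi_j(z)=\E[Q_j(z+\gamma\log T_{\alpha,\theta+j\alpha})]>0$. Start from $Z_0=0$, and for $z'\in\Gamma_j$ define
\begin{equation}\label{kernel}
\begin{split}
&\PP(W_j\in dw,\,Z_j=z'\mid Z_{j-1}=z)\\
&\qquad=\frac{\psi_j(z')}{\psi_{j-1}(z)}\,N_j^{-D}\,\cK_{N_j}(z-\gamma\log w-z')\,\PP(B_{\theta+j\alpha,1-\alpha}\in dw).
\end{split}
\end{equation}
To see that this has total mass one, work under $\mathrm{PD}(\alpha,\theta)$, where $T_{j-1}=T_j/W_j$ with $T_j$ and $W_j$ independent. Take expectations in \eqref{quad} with $u=z-\gamma\log W_j$ and $v=\gamma\log T_j$.

Now multiply the first $j$ transitions. The factors $\psi_l$ telescope. Sum over $Z_j,Z_{j-1},\ldots,Z_1$ in turn, using \eqref{quad} each time. The density of $(W_1,\ldots,W_j)$ with respect to the product of the beta laws is then
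\begin{equation}\label{dens}
\frac1{\psi_0(0)}\,\E\Big[Q\Big(\gamma\log\frac{T_{\alpha,\theta+j\alpha}}{w_1\cdots w_j}\Big)\Big].
\end{equation}
On the other hand, $\PK$ has density $Q(\gamma\log T)/\psi_0(0)$ with respect to $\mathrm{PD}(\alpha,\theta)$. The same density relates the two size-biased sequences. Its conditional expectation given $W_1=w_1,\ldots,W_j=w_j$ is \eqref{dens}. Hence \eqref{kernel} generates the size-biased stick-breaking of $\PK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Suppose that $d(h)<\infty$. Apply \eqref{quad}, with $j=1$ and $N_1$ large, to each nonconstant $q_i$ in \eqref{form}. This writes $h(t/b)$ as a finite sum of products of a nonnegative function of $b$ and a nonnegative function of $t$. By \eqref{pair1} and \eqref{pair2}, statements 2 and 3 follow.

Conversely, suppose that one of the pairs is a mixture of $r$ product laws. Then so is the corresponding pair $(b,T)$. Each of its components is absolutely continuous, since their sum is. Put $y=\log T$, and put $x=-\log b$ or $x=-\alpha^{-1}\log b$ according to the case. Dividing by the positive reference densities gives
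$$\phi(x+y)=A_0(x)A_1(y)\quad\text{for almost all }x>0,\ y\in\R,$$
with nonnegative row and column vectors of length $r$. Replacing $(x,y)$ by $(x+M,y-M)$ gives such a factorization on $[-M,M]^2$. Lemmas~\ref{lem:approx} and~\ref{lem:layers}, with $\br=(r)$, show that $d(h)<\infty$.

Finally, the two conditional laws correspond to functions proportional to $t^{-k\alpha}h(t/b)$ and $t^{-n}h(t/b^{1/\alpha})$. Dilation and multiplication by a power are invertible operations that preserve the form \eqref{form} and the ranks. So they preserve $d$.
\end{proof}

\begin{rem}
In \eqref{kernel}, the state is a randomly rounded record of $-\gamma\log(W_1\cdots W_j)$. The $j$th rounding adds noise with variance of order $N_j^{-2}$, and passing from $Q_{j-1}$ to $Q_j$ cancels its effect exactly. Condition \eqref{series} says that the total variance of the noise is finite.
\end{rem}

\section{Examples}

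We compute $d(h)$ for three families. We use the following consequence of fact (a) in the proof of Lemma~\ref{lem:layers}. Suppose that a finite sum $\sum_it^{-\theta_i}u_i(\log t)$, with distinct $\theta_i$ and trigonometric polynomials $u_i$, is $o(t^{-\theta})$ as $t\to\infty$. Then $u_i=0$ whenever $\theta_i\le\theta$. In particular, $h$ determines the sum of those $q_i$ in \eqref{form} that share a given exponent.

\subsection{Combinations of Pitman--Yor processes}
Let $h(t)=\sum_{i=1}^mc_it^{-\theta_i}\ge0$, with distinct $\theta_i>-\alpha$ and nonzero $c_i$. If all $c_i$ are positive, then $d(h)=0$, and the least possible number of states is $m$ at every break. If some $c_i$ is negative, then $d(h)=\infty$.

For instance, $h(t)\propto1-t^{-\alpha}+t^{-2\alpha}$ is bounded away from zero, and its posteriors are signed combinations of three Pitman--Yor posteriors. Yet it has no finite-state stick-breaking in any order.

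\subsection{The generalized gamma and Mittag-Leffler classes}

\begin{prop}
Let $\lambda>0$ and $\theta>-\alpha$. Then $d(h)=\infty$ for
\begin{enumerate}
\item the normalized generalized gamma process, $h(t)\propto e^{-\lambda t}$;
\item the generalized Mittag-Leffler class of \cite[Section 4.2]{James23}, $h(t)\propto t^{-\theta}e^{-\lambda t^{-\alpha}}$.
\end{enumerate}
In both cases, and for all $n\ge k\ge1$, the marginal laws of $\hat P_{\alpha,k\alpha}$ and $\hat P_{\alpha,n}$ also have $d=\infty$.
\end{prop}

\begin{proof}
By \eqref{pair1} and \eqref{pair2}, the prior and the two marginal laws correspond to functions $\tilde h(t)\propto t^{-\vartheta}\E[h(t/B)]$. Here $(\vartheta,B)$ is $(0,1)$, $(k\alpha,B_{k\alpha,n-k\alpha})$ or $(n,B_{k,n/\alpha-k}^{1/\alpha})$.

In the first case $\tilde h$ decays exponentially. A function of the form \eqref{form} is bounded below by a positive multiple of a power, so $d(\tilde h)=\infty$. In the second case, as $t\to\infty$,
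$$\tilde h(t)\propto t^{-\vartheta-\theta}\big(\E[B^\theta]-\lambda\E[B^{\theta+\alpha}]\,t^{-\alpha}+O(t^{-2\alpha})\big).$$
In any representation \eqref{form}, the $q_i$ with exponent $\vartheta+\theta+\alpha$ would have to sum to a negative constant. This is impossible.
\end{proof}

The recursion for the Mittag-Leffler class in \cite{James23} updates the real parameter $\lambda$ to $\lambda W_j^\alpha$ at each break. By Theorem~\ref{thm:lower}, no finite-valued state can take the place of this parameter, however quickly the number of values grows and however the atoms are ordered.

\subsection{Priors with every half-integer exponent}

\begin{prop}
Let $d\ge1$ and $\theta>-\alpha$, and let $\omega_1,\ldots,\omega_d>0$ be linearly independent over $\mathbb Q$. Then
\begin{equation}\label{ex}
h(t)\propto t^{-\theta}\Big\{1+d\prod_{a=1}^d\big(1+\cos(\omega_a\log t)\big)\Big\}
\end{equation}
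has $d(h)=d$. For each $d$, these priors come arbitrarily close to $\mathrm{PY}(\alpha,\theta,H)$ in total variation.
\end{prop}

\begin{proof}
Write $q(\log t)$ for the expression in braces. Then $q\ge1$, $\hat q(0)=1+d$, and $q$ has rank $d$. So $d(h)\le d$. For a trigonometric polynomial $g$, put
$$\mathcal A_a(g)=\lim_{N\to\infty}\frac1N\sum_{l=1}^Ng\Big(\frac{(2l+1)\pi}{\omega_a}\Big)=\sum_{p\in\Z}(-1)^p\,\hat g(p\omega_a).$$
Suppose that $g\ge0$ has rank at most $d-1$. Then all the $\mathcal A_a(g)$ are nonnegative. Also, for some $a$, no nonzero integer multiple of $\omega_a$ is a frequency of $g$, and for this $a$ we have $\mathcal A_a(g)=\hat g(0)$. Hence
$$\sum_{a=1}^d\mathcal A_a(g)\ge\hat g(0).$$
This inequality is preserved by sums, so it would hold for $q$ if $d(h)\le d-1$. But $\mathcal A_a(q)=1$ for every $a$, while $\hat q(0)=1+d$. So $d(h)=d$.

Finally, replace each $\omega_a$ by $\delta\omega_a$ and let $\delta\to0$. The density of the prior with respect to $\mathrm{PY}(\alpha,\theta,H)$ is proportional to $q(\delta\log T)$, which converges boundedly to a positive constant.
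\end{proof}

For the prior \eqref{ex}, memory $O\big((j\log^{c}(j+1))^{d/2}\big)$ is possible when $c>1$ and impossible when $c\le1$. The simplest example with unbounded memory is
$$h(t)\propto1+\epsilon\cos(\log t).$$
For $0<\epsilon<1$ it has $d(h)=1$, so it needs slightly more than $\sqrt j$ states, however small $\epsilon$ is. At $\epsilon=0$ one state suffices. At $\epsilon=1$ we have $d(h)=\infty$, and no finite-state scheme exists.

\end{document}
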